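# On the Complexity of Representing Boolean Functions by a Single Spiking Neuron

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a single spiking neuron with binary coded inputs, unit-length rectangular pulses, and programmable real weights and delays. Šíma showed that deciding whether such a neuron can compute a given Boolean function is co-NP-hard and lies in $\Sigma_2^p$, both for functions in DNF and for disjunctions of threshold gates. He left open $\Sigma_2^p$-hardness and learnability with membership and equivalence queries. We prove that the problem is $\Sigma_2^p$-complete already for a disjunction of *two* monotone threshold gates with weights written in binary. The same construction shows, with no complexity assumption, that exact learning takes $\Omega(2^n/\sqrt n)$ membership and equivalence queries when the hypotheses must be single spiking neurons. This number of queries is optimal up to a constant factor. For functions in DNF the problem is DP-hard, but logarithmically many queries to an NP oracle solve it. The DNF version is therefore not $\Sigma_2^p$-hard unless the polynomial hierarchy collapses.

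## 1 Spiking Neurons with Synaptic Delays

We use the spiking neuron of Maass and Schmitt [11]. Neuron $\mathcal N$ has $n$ binary inputs $x_1,\dots,x_n$ and a real *threshold* $\theta$. Input $i$ has a *weight* $w_i\in\mathbb R$ and a real *delay* $d_i\ge0$. If $x_i=1$, a pulse of height $w_i$ acts on $\mathcal N$ during the interval $D_i=[d_i,d_i+1)$. The inputs that can act at time $t$ form the *window*

$$V_t=\{i\,;\ t\in D_i\}=\{i\,;\ t-1<d_i\le t\}. \tag{1}$$

We identify an input vector with the set $X$ of its ones and write $w(X)=\sum_{i\in X}w_i$, and similarly for other weightings. The *neuron function* is given by

$$y_{\mathcal N}(X)=1\quad\text{iff}\quad w(X\cap V_t)\ge\theta\ \text{ for some }t\ge0. \tag{2}$$

For $\theta\le0$ this is the constant 1. Every neuron function is a disjunction of $O(n)$ threshold gates, but some disjunctions of two threshold gates are not neuron functions [11, 16].

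A set $X$ is *true* or *false* according to the value of the function under discussion. We call $X$ *simultaneous* if it lies in one window. This holds iff $|d_i-d_j|<1$ for all $i,j\in X$. Three properties of neuron functions will be used repeatedly.

- **(P1)** A false simultaneous set has weight less than $\theta$.
- **(P2)** A minimal true set is simultaneous and has weight at least $\theta$.
- **(P3)** The function is nondecreasing in $x_i$ if $w_i\ge0$, and nonincreasing in $x_i$ if $w_i\le0$. Fixing $x_i=0$ has the same effect as putting $w_i=0$.

Properties (P1) and (P3) are immediate from (2). For (P2), if $w(X\cap V_t)\ge\theta$, then $X\cap V_t$ is itself true, and so it equals $X$ by minimality.

Šíma [18] proved several hardness results for training neurons with arbitrary delays, and Šíma and Sgall [19] proved that the consistency problem for the present model is NP-complete. Both papers show that recognizing neuron functions is co-NP-hard. To our knowledge, this is the best published lower bound for that problem. It was asked in [18] whether the problem is hard for $\Sigma_2^p$, or at least for NP, and whether spiking neurons can be learned with membership and equivalence queries.

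This paper shows how far the lower bound can be raised. In Section 2 we prove $\Sigma_2^p$-completeness for functions given as disjunctions of two threshold gates with weights in binary. In Section 3 we show that proper exact learning has query complexity $\Theta(2^n/\sqrt n)$. In Section 4 we raise the lower bound for functions in DNF to DP, and prove that raising it to $\Sigma_2^p$ would collapse the polynomial hierarchy.

## 2 Representing Two Threshold Gates Is $\Sigma_2^p$-Complete

Following [18], let DLLT denote the class of disjunctions of $O(n)$ threshold gates over $n$ variables. Each gate is given by integer weights and an integer threshold, written in binary.

**Representation Problem for DLLT** (DLLT-RPN)
*Instance:* A Boolean function $f$ from DLLT.
*Question:* Is there a spiking neuron $\mathcal N$ with $y_{\mathcal N}=f$?

This problem belongs to $\Sigma_2^p$ [18, Theorem 5]. Related synthesis problems are known to be $\Sigma_2^p$-complete, for example DNF minimization [21] and the synthesis of a ReLU network from a prescribed multiset of parameters [13]. In those problems the instance specifies a size bound or the available parameters. Here the instance consists of the function alone, and the weights and delays of $\mathcal N$ are unrestricted.

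Our proof builds on the use of set splitting to encode a choice of delays [11], and on the synchronization technique of [18]. That technique shows that certain pulses cannot meet by exhibiting a false set of weight at least $\theta$. We use it to separate two pulses $p_1,p_2$, both of which meet a third pulse $u$. Since unit interval graphs have no induced claw [15], every pulse meeting $u$ must then meet $p_1$ or $p_2$. The new ingredient is to give $p_1$ and $p_2$ very small weights. The choice between them then affects the output only on sets lying just below the threshold, and finding such a set is a subset-sum problem.

**Theorem 1.** *DLLT-RPN is $\Sigma_2^p$-complete, even for disjunctions of two threshold gates with nonnegative integer weights written in binary.*

*Proof.* The reduction passes through the following problem.

**Subset-Sum Splitting Problem** (SSSP)
*Instance:* A positive integer $b$, a finite set $I$ of *items* with integer sizes $1\le a_i\le b$, and a set $H\subseteq I$ of *marked* items, each of size greater than $b/2$. A set $Z\subseteq I$ is *exact* if $a(Z)=b$, and *marked* if $Z\cap H\ne\emptyset$.
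*Question:* Are there sets $S_1,S_2$ with $S_1\cup S_2=I$ such that every marked exact set is contained in both of them, and every unmarked exact set is contained in neither?

*Step 1: SSSP is $\Sigma_2^p$-hard.* We use the standard digit encoding for subset sum [6]. See [5] for other $\Sigma_2^p$-hard problems of knapsack type.

Given a Boolean formula $\varphi(\alpha,\beta)$ with $\alpha\in\{0,1\}^k$, $k\ge1$, call $\alpha$ *good* if $\varphi(\alpha,\beta)=0$ for all $\beta$. Deciding whether a good $\alpha$ exists is $\Sigma_2^p$-complete [20]. Consider the hypergraph on the vertex set $Q=\{*,1^0,1^1,\dots,k^0,k^1\}$ whose edges are the pairs $\{\ell^0,\ell^1\}$ and the sets

$$E_\alpha=\{*,1^{\alpha_1},\dots,k^{\alpha_k}\}$$

for which $\alpha$ is not good.

A good $\alpha$ exists iff $Q=Q_1\cup Q_2$ for two sets containing no edge. Indeed, for a good $\alpha$ take $Q_1=E_\alpha$ and $Q_2=Q\setminus E_\alpha$. Conversely, suppose that $*\in Q_1$. As $Q_2$ contains no pair $\{\ell^0,\ell^1\}$, the set $Q_1$ contains some $E_\alpha$, and this $\alpha$ must be good.

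In polynomial time we can construct a circuit of binary NAND gates, with inputs $z_q$ $(q\in Q)$ and $\beta$, such that $\{q\,;\,z_q=1\}$ is an edge iff the circuit accepts for some $\beta$. We express acceptance by linear equations in 0–1 variables, where each $\sigma$ below is a fresh variable:

- for a gate $\gamma$ with inputs $\gamma',\gamma''$, the equation $\gamma'+\gamma''+2\gamma+\sigma=3$, which is solvable for $\sigma$ iff $\gamma=\neg(\gamma'\wedge\gamma'')$;
- for the output gate $\gamma$, the equation $\gamma=1$;
- for each input $z$ of the circuit, the equation $z+\sigma=1$.

Write the resulting system as $\sum_{\ell=1}^{L}A_{e\ell}z_\ell=B_e$ for $e=1,\dots,J$, and regard $Q$ as a subset of $\{1,\dots,L\}$. Here $L\ge4$, every variable occurs in some equation, and the coefficients of each equation are nonnegative with sum at most 5.

Put $M=10^{L+J}$. For $\ell=1,\dots,L$ and $\varepsilon\in\{0,1\}$ create an unmarked item $(\ell,\varepsilon)$, and define

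$$a_{(\ell,\varepsilon)}=M+10^{\ell-1}+\varepsilon\sum_{e=1}^{J}A_{e\ell}10^{L+e-1},\qquad b=LM+\sum_{\ell=1}^{L}10^{\ell-1}+\sum_{e=1}^{J}B_e10^{L+e-1}. \tag{3}$$

These sizes are distinct and lie in $[M,2M)$, and $2M\le b/2$. Adding them produces no carries in the lowest $L+J$ decimal digits. Hence the unmarked exact sets are precisely the sets $\{(\ell,z_\ell)\,;\,1\le\ell\le L\}$ for the solutions $z$ of the system.

Call the items $(q,1)$ with $q\in Q$ *vertex items*. For every other unmarked item $i$, add a marked item $i^*$ of size $b-a_i>b/2$. In an exact set containing $i^*$, the remaining items have total size $a_i<2M$. They therefore consist of a single unmarked item, which must be $i$. So the marked exact sets are precisely the pairs $\{i,i^*\}$.

The condition on marked exact sets thus says that $S_1$ and $S_2$ both contain all items other than the vertex items. Given this, $S_j$ contains an unmarked exact set iff $Q_j=\{q\in Q\,;\,(q,1)\in S_j\}$ contains an edge. Hence the SSSP instance is solvable iff a good $\alpha$ exists.

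*Step 2: The function $f$.* Now take an arbitrary SSSP instance. The variables of $f$ are the items and seven further variables $u,r_1,r_2,s_1,s_2,p_1,p_2$. Define

$$v_i=4a_i\ \ (i\in I),\qquad v_u=4b-1,\qquad v_{r_j}=4b,\quad v_{s_j}=1,\quad v_{p_j}=0\ \ (j=1,2). \tag{4}$$

Let $f(X)=1$ iff at least one of the following conditions holds:

- **(F1)** $v(X)\ge4b+1$;
- **(F2)** $X$ contains $\{p_j,u\}$ or $\{p_j,r_j\}$ for some $j\in\{1,2\}$;
- **(F3)** $X$ contains $Z\cup\{p_j\}$ for some marked exact set $Z$ and some $j\in\{1,2\}$.

Let the weighting $e$ have value 3 on each marked item, 2 on $r_1$ and $p_1$, 1 on $p_2$, and 0 elsewhere. We claim that $f$ is the disjunction of the two gates

$$4v(X)+e(X)\ge16b+4, \tag{5}$$

$$3x_u+2x_{r_2}+2x_{p_2}+x_{p_1}\ge4. \tag{6}$$

Gate (5) accepts $X$ if (F1) holds. It also accepts if (F3) holds or $X\supseteq\{p_1,r_1\}$, since then $v(X)\ge4b$ and $e(X)\ge4$.

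Conversely, suppose that (5) holds and $v(X)\le4b$. Then $X$ has at most one element of $H\cup\{r_1\}$, so $e(X)\le6$. This forces $v(X)=4b$ and $e(X)\ge4$. Thus either $X\supseteq\{p_1,r_1\}$, or $X$ contains a marked item and some $p_j$. In the latter case $v(X)=4b$ excludes $u,r_1,r_2$ by size, and then excludes $s_1,s_2$ by divisibility by 4. So $X\cap I$ is a marked exact set and (F3) holds.

The minimal sets accepted by (6) are $\{p_1,u\}$, $\{p_2,u\}$, $\{p_2,r_2\}$, and $\{u,r_2\}$. The first three are the remaining cases of (F2), and the last satisfies (F1). This proves the claim. Both gates are constructed in polynomial time.

*Step 3: A solution of SSSP yields a neuron.* For any sets with $S_1\cup S_2=I$, define the neuron $\mathcal N(S_1,S_2)$ as follows. Its threshold is $4b+1$. Its weights are given by $v$, except that $w_{p_1}=w_{p_2}=2$. Its delays are:

| inputs | delay |
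|---|---|
| $p_1$ | $0$ |
| $r_1$ and the items of $S_1\setminus S_2$ | $1/2$ |
| $u,s_1,s_2$ and the items of $S_1\cap S_2$ | $3/4$ |
| $r_2$ and the items of $S_2\setminus S_1$ | $1$ |
| $p_2$ | $3/2$ |

There are three maximal simultaneous sets. One consists of all inputs except $p_1,p_2$. The others are $W_j=S_j\cup\{p_j,r_j,u,s_1,s_2\}$ for $j=1,2$.

This neuron accepts $X$ iff $X$ satisfies (F1), (F2), or

- **(F3′)** $X$ contains $Z\cup\{p_j\}$ for some $j\in\{1,2\}$ and some exact set $Z\subseteq S_j$.

Each of the three conditions supplies a simultaneous subset of $X$ of weight at least $4b+1$. Conversely, let $Y\subseteq X$ be such a subset, and suppose that (F1) and (F2) fail. Then $p_j\in Y\subseteq W_j$ for some $j$, and $u,r_j\notin Y$, and $v(Y)\in\{4b-1,4b\}$. Also $v(Y)=4a(Y\cap I)+|Y\cap\{s_1,s_2\}|$. Reducing modulo 4 shows that $v(Y)=4b$ and $a(Y\cap I)=b$, which gives (F3′).

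If $S_1,S_2$ solve the SSSP instance, then (F3′) coincides with (F3). Hence $\mathcal N(S_1,S_2)$ computes $f$.

*Step 4: A neuron yields a solution of SSSP.* Let a neuron with arbitrary parameters $w,d,\theta$ compute $f$. All singletons are false, so the true pairs

$$\{u,p_j\},\quad\{r_j,p_j\}\quad(j=1,2),\qquad\{r_1,r_2\},\qquad\{u,i\}\quad(i\in I) \tag{7}$$

are minimal true sets. By (P2) they are simultaneous.

Let $Z$ be $\{r_1\}$, $\{r_2\}$, or an exact set. The sets $Z\cup\{s_1\}$ and $\{u,s_1,s_2\}$ avoid $p_1,p_2$ and have $v$-weight exactly $4b+1$, so they too are minimal true sets. In particular, $Z$ and the false set $\{u,s_1\}$ are simultaneous. By (P1) and (P2),

$$w_u+w_{s_1}<\theta\le w(Z)+w_{s_1}.$$

Since $\{u,p_j\}$ is a minimal true set, it follows that

$$w(Z)+w_{p_j}>w_u+w_{p_j}\ge\theta\qquad\text{for }j=1,2. \tag{8}$$

The pairs $\{r_1,p_2\}$ and $\{r_2,p_1\}$ are false. By (8) and (P1), neither is simultaneous.

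The function $f$ is invariant under exchanging the indices 1 and 2, so we may assume $d_{r_1}\le d_{r_2}$. By (7), $d_{p_1}<d_{r_1}+1\le d_{r_2}+1$. Together with $|d_{p_1}-d_{r_2}|\ge1$ this gives $d_{p_1}\le d_{r_2}-1$. In the same way $d_{p_2}\ge d_{r_1}+1$. Moreover $d_{r_2}-d_{r_1}<1$, and $D_u$ meets both $D_{p_1}$ and $D_{p_2}$. Therefore

$$1<d_{p_2}-d_{p_1}<2\qquad\text{and}\qquad d_{p_1}<d_u<d_{p_2}. \tag{9}$$

Define

$$S_j=\{i\in I\,;\ |d_i-d_{p_j}|<1\}\qquad\text{for }j=1,2.$$

Every item satisfies $|d_i-d_u|<1$ by (7), so $d_{p_1}-1<d_i<d_{p_2}+1$. As $d_{p_2}-d_{p_1}<2$, we obtain $S_1\cup S_2=I$.

If $Z$ is a marked exact set, then $Z\cup\{p_j\}$ is a minimal true set for $j=1,2$. Hence $Z\subseteq S_1\cap S_2$ by (P2). If an unmarked exact set $Z$ were contained in $S_j$, then the false set $Z\cup\{p_j\}$ would be simultaneous, and (8) would contradict (P1). Thus $S_1,S_2$ solve the SSSP instance. □

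By Steps 3 and 4, the hardness persists if the neuron is required to have positive integer weights and delays from $\{0,\frac12,\frac34,1,\frac32\}$. The number of gates cannot be reduced, since a single gate with nonnegative weights is always a neuron function.

## 3 A Spiking Neuron Is Not Properly Learnable with Queries

In exact learning [2], the learner has to identify an unknown neuron function on $\{0,1\}^n$. A *membership query* returns its value at a chosen point. An *equivalence query* proposes a hypothesis, and the teacher either accepts it or returns a point where it is wrong. The learner is *proper* if every hypothesis is a single spiking neuron, with arbitrary weights and delays.

Threshold gates are properly learnable with polynomially many equivalence queries [12]. For spiking neurons, the route suggested in [18] was to apply the method of [1] to the representation problem, which would exclude polynomial-time learners if NP $\ne$ co-NP. We bound the number of queries instead, so no complexity assumption is needed.

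The adversary argument below is the one underlying the certificate characterization of query complexity [8, 10]. It requires a function outside the class that agrees with some member of the class on every small set of points. Section 2 supplies such a function.

**Theorem 2.** *Let $n\ge8$, $k=\lfloor n/2\rfloor-3$, and $K=\binom{2k-1}{k}$. For every proper learner, possibly randomized, there are a target neuron with $n$ inputs and a teacher such that the learner succeeds within $q$ membership and equivalence queries with probability at most $(q+1)/K$. Conversely, a deterministic proper learner with unrestricted running time needs only $O(2^n/\sqrt n)$ queries.*

*Proof.* Consider the SSSP instance with $2k-1$ items of size 1, with $b=k$, and with no marked items. It has no solution, because one of $S_1,S_2$ must contain $k$ items. The corresponding function $f$ has $2k+6$ variables, and by Step 4 it is not a neuron function. For odd $n$, add one variable on which $f$ does not depend. By (P3), $f$ is still not a neuron function.

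For each of the $K$ sets $Z\subseteq I$ with $k$ elements, let $\mathcal N_Z=\mathcal N(Z,I\setminus Z)$, where the added variable, if any, has weight zero. The set $I\setminus Z$ contains no exact set. By Step 3,

$$y_{\mathcal N_Z}(X)=1\quad\text{iff}\quad f(X)=1\ \text{ or }\ X\supseteq Z\cup\{p_1\}. \tag{10}$$

Thus $\mathcal N_Z$ differs from $f$ at $Z\cup\{p_1\}$. If it differs from $f$ at $X$, then $X\cap I=Z$, since any $k+1$ items satisfy (F1). So these $K$ neuron functions are distinct, and at each point at most one of them differs from $f$.

For every neuron function $h$, fix a point $X_h$ with $h(X_h)\ne f(X_h)$. The teacher answers the hypothesis $h$ with $X_h$ whenever this is a valid counterexample, and gives any valid answer otherwise.

Fix the random choices of the learner, and run it for at most $q$ queries as though the target were $f$. Each query involves one point, namely the point asked about or the counterexample $X_h$. At least $K-q$ of the neurons $\mathcal N_Z$ agree with $f$ at all these points. For each of these targets the run is the same and no hypothesis is accepted, so the learner's output is correct for at most one of them. The learner therefore succeeds for at most $q+1$ of the $K$ targets. Averaging over its random choices proves the lower bound.

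For the upper bound we use Hansel's theorem [7]: a monotone function of $r$ variables can be identified with $\binom r{\lfloor r/2\rfloor}+\binom r{\lfloor r/2\rfloor+1}=O(2^r/\sqrt{r+1})$ membership queries. Relevant variables are discovered one at a time, as in [3].

The learner maintains a set $J$, initially empty, of variables whose weights have known signs. Let $h_J$ be the target function with all variables outside $J$ fixed to zero. By (P3), $h_J$ is a neuron function, and it becomes monotone after a known set of variables is complemented. The learner identifies $h_J$ by Hansel's theorem and submits it as a hypothesis.

A counterexample $X$ shows that the target takes different values at $X$ and $X\cap J$. The learner removes the elements of $X\setminus J$ one by one, making at most $n$ membership queries, until the value changes. This reveals a new variable and the sign of its weight, and the variable is added to $J$. The total number of queries is

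$$\sum_{r=0}^{n}O\!\left(\frac{2^r}{\sqrt{r+1}}+n\right)=O\!\left(\frac{2^n}{\sqrt n}\right).\qquad\square$$

**Corollary 3.** *Proper exact learning of a spiking neuron with $n$ binary coded inputs has query complexity $\Theta(2^n/\sqrt n)$ with membership and equivalence queries, for both deterministic and bounded-error randomized learners.*

All the targets $\mathcal N_Z$ have the same threshold and the same nonnegative integer weights, each less than $2n$. The lower bound therefore holds even if the learner is told everything except the delays.

The proof also shows that the truth table of $f$ is a training set with which no neuron is consistent, although any $K-1$ of its examples can be fitted. For threshold gates, by contrast, Helly's theorem gives an inconsistent subset of at most $n+2$ examples in every inconsistent training set.

## 4 The Representation Problem for DNF

We now turn to the other form of input considered in [18].

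**Representation Problem for DNF** (RPN)
*Instance:* A Boolean function $f$ in disjunctive normal form.
*Question:* Is there a spiking neuron $\mathcal N$ with $y_{\mathcal N}=f$?

The corresponding problem for threshold gates is co-NP-complete [9]. It is solvable in polynomial time when the DNF is *positive*, that is, has no negated variables [14].

Recall that DP consists of the intersections of a language in NP with a language in co-NP. The class $\Theta_2^p$ consists of the languages decidable in polynomial time with logarithmically many queries to an NP oracle [22]. Thus $\mathrm{NP}\cup\text{co-NP}\subseteq\mathrm{DP}\subseteq\Theta_2^p\subseteq\Sigma_2^p\cap\Pi_2^p$.

The $\Sigma_2^p$ algorithm of [18] uses its universal quantifier to compare a guessed neuron with $f$. We first show that this comparison takes only polynomial time when the signs of the literals agree with the signs of the weights. The algorithm builds an ordered binary decision diagram [4] for each window. These diagrams have polynomial width because all pulses have the same length.

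**Lemma 4.** *Let a DNF $h$, a neuron $\mathcal N$ with rational parameters, and a set $R$ of variables be given. Suppose that the variables in $R$ have nonpositive weights and occur in $h$ only negated, while the others have nonnegative weights and occur only unnegated. Then one can decide in polynomial time whether $h=y_{\mathcal N}$.*

*Proof.* Complement the variables in $R$. Then $h$ becomes a positive DNF, whose terms we regard as sets $T_1,\dots,T_m$. Put $\mu_i=|w_i|$. The neuron function becomes the monotone function $F$ with $F(X)=1$ iff

$$\mu(X\cap V_t)\ge\theta_t,\qquad\text{where }\theta_t=\theta+\mu(R\cap V_t), \tag{11}$$

for some $t\ge0$. There are at most $2n+1$ distinct windows.

We have $h\le F$ iff $F(T_\ell)=1$ for all $\ell$, which is easy to check. Since $h$ is monotone, $F\le h$ holds iff every window $V=V_\tau$ satisfies

$$\max\{\mu(Z)\,;\ Z\subseteq V,\ h(Z)=0\}<\theta_\tau, \tag{12}$$

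where $\max\emptyset=-\infty$. We either compute this maximum or discover that $h\ne F$.

List the elements of $V$ as $i_1,\dots,i_k$ in order of nondecreasing delay. At stage $j\in\{0,\dots,k\}$ put $L=\{i_1,\dots,i_j\}$, $L'=V\setminus L$, and $Y_\ell=T_\ell\cap L'$. The *signature* of a set $Z\subseteq L$ is

$$\operatorname{sig}(Z)=\{\ell\,;\ h(Z\cup Y_\ell)=1\}.$$

For $Y\subseteq L'$, we have $h(Z\cup Y)=1$ iff $Y\supseteq Y_\ell$ for some $\ell\in\operatorname{sig}(Z)$. Indeed, $T_\ell\subseteq Z\cup Y$ implies both $Y_\ell\subseteq Y$ and $T_\ell\subseteq Z\cup Y_\ell$, and the converse follows from monotonicity. Hence two sets with the same signature give the same value of $h$ under every common extension by a subset of $L'$.

At each stage, the algorithm keeps one set of maximum $\mu$-weight for each signature that occurs. By the preceding paragraph, such sets for stage $j+1$ can be found among the sets $Z$ and $Z\cup\{i_{j+1}\}$ with $Z$ kept at stage $j$. At stage $k$, the empty signature corresponds to $h(Z)=0$, which yields the maximum in (12).

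We claim that if $h=F$, then at most $(m+1)^2$ signatures occur at any stage. By (1), $V_t\cap V$ is an initial segment of $i_1,\dots,i_k$ when $t\le\tau$, and a final segment when $t\ge\tau$. Consequently each window $V_t$ is of at least one of two types:

- (a) $V_t$ contains $L$ or is disjoint from $L$;
- (b) $V_t$ contains $L'$ or is disjoint from $L'$.

Let $A(Z)$ be the set of indices $\ell$ such that $Z\cup Y_\ell$ satisfies (11) for some window of type (a). Define $B(Z)$ likewise for type (b). If $h=F$, then $\operatorname{sig}(Z)=A(Z)\cup B(Z)$.

The set $A(Z)$ depends only on $\mu(Z)$ and grows with it. Its values form a chain, so there are at most $m+1$ of them. For fixed $Z$, whether $\ell\in B(Z)$ depends only on $\mu(Y_\ell)$, and does so monotonically. Thus $B(Z)$ is a final segment of the list of indices sorted by $\mu(Y_\ell)$, and it too has at most $m+1$ values. This proves the claim.

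The algorithm reports $h\ne F$ as soon as a stage has more than $(m+1)^2$ signatures. Otherwise it checks (12) for every window in polynomial time. □

**Theorem 5.** *RPN is DP-hard and belongs to $\Theta_2^p$. Its restriction to positive DNF is NP-complete.*

*Proof.* We begin with the upper bounds. The constant 1 is a neuron function, and for any other neuron function we may scale the threshold to $\theta=1$.

Parameters of polynomial size suffice (cf. [11]), even when weak signs of the weights are prescribed. To see this, start from any neuron for the function. Its nonempty windows are preserved by all nonnegative delays that preserve the comparisons among the numbers $d_i$ and $d_j+1$. With the windows fixed, select one accepting window for each true point, and require every window to reject each false point. We obtain two solvable systems of weak and strict linear inequalities, one for the delays and one for the weights, and we add the sign conditions to the second. Each has $n$ unknowns, and all coefficients and constants lie in $\{0,\pm1\}$. Such systems have rational solutions of size polynomial in $n$ [17, Chapter 10].

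Say that $f$ *rises* in $x_i$ if changing $x_i$ from 0 to 1 increases $f$ at some point, and that $f$ *falls* in $x_i$ if this change decreases $f$ at some point. Let $R$ be the set of variables in which $f$ falls. By (P3), a function that both rises and falls in some variable is not a neuron function. Also by (P3), a neuron for $f$ can be chosen with nonpositive weights on $R$ and nonnegative weights elsewhere, since irrelevant variables may be given weight zero.

Suppose that $f$ does not both rise and fall in any variable, and that $R$ is known. Discard the contradictory terms of the DNF. From the other terms, delete the unnegated occurrences of variables in $R$ and the negated occurrences of variables outside $R$. The resulting DNF $h$ still represents $f$, because $f$ is monotone once the variables in $R$ are complemented. If $h$ has an empty term, accept. Otherwise guess a neuron of polynomial size with the prescribed signs and apply Lemma 4. This is an NP computation. Taking $R=\emptyset$ shows that RPN for positive DNF is in NP.

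For a general DNF, each of the $2n$ statements "$f$ rises in $x_i$" and "$f$ falls in $x_i$" has a short witness when true. Binary search with $O(\log n)$ NP queries finds the number $\rho$ of true statements. One further NP query decides the instance. Its machine guesses $\rho$ distinct statements with their witnesses, and these are necessarily all the true ones. It rejects if some variable occurs in two of them. Otherwise it knows $R$ and proceeds as in the previous paragraph. Hence RPN is in $\Theta_2^p$.

For the lower bounds we use the NP-complete problem [6] that was also the starting point in [11, 18].

**3Set-Splitting Problem** (3SSP)
*Instance:* A family $C$ of three-element subsets of $\{1,\dots,\nu\}$.
*Question:* Can $\{1,\dots,\nu\}$ be divided into two parts, neither of which contains a member of $C$?

Put $M=4^{\nu+2}$, $b=5M$, and $\delta_c=\sum_{i\in c}4^i$ for $c\in C$. Form an SSSP instance with the following items:

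- an unmarked item $i$ of size $M+4^i$, for $i=1,\dots,\nu$;
- an unmarked item $y_c$ of size $2M-\delta_c$, for $c\in C$;
- a marked item $y_c^*$ of size $3M+\delta_c$, for $c\in C$.

All sizes exceed $M$, so an exact set has at most four items. Each size deviates from a multiple of $M$ by less than $M/12$. In an exact set, the multiples therefore sum to $5M$ and the deviations cancel.

The pattern $3+1+1$ is impossible, because all its deviations are positive. The pattern $2+2+1$ would require $\delta_c+\delta_{c'}=4^i$, but the base-4 digits of the left side sum to 6. The patterns $3+2$ and $2+1+1+1$ give exactly the sets $\{y_c,y_c^*\}$ and $c\cup\{y_c\}$.

A solution must thus put every $y_c$ and $y_c^*$ into both $S_1$ and $S_2$, and must cover $\{1,\dots,\nu\}$ so that neither set contains a member of $C$. This is possible iff the 3SSP instance is solvable.

Let $f$ be the function of Section 2 for this instance. Any five items satisfy (F1), so every minimal true set has at most $5+7$ elements. A positive DNF for $f$ can therefore be listed in polynomial time. By Steps 3 and 4 of the proof of Theorem 1, RPN for positive DNF is NP-hard.

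Finally, we combine this with the reduction from [18]. Given a DNF $g$ on new variables, take two more variables $z_1,z_2$ and expand

$$f'=(g\wedge z_1)\vee(z_1\wedge\bar z_2)\vee(\bar z_1\wedge z_2)$$

into DNF. If $g$ is a tautology, then $f'=z_1\vee z_2$ is a neuron function. Otherwise $f'$ both rises and falls in $z_1$, so it is not.

The functions $f$ and $f'$ have disjoint sets of variables, and both vanish at the zero vector. If $f\vee f'$ is a neuron function, then so are $f$ and $f'$, by (P3). Conversely, given neurons for $f$ and $f'$, scale both thresholds to 1 and shift the pulses of the second neuron beyond those of the first. This gives a neuron for $f\vee f'$.

Hence $f\vee f'$ is a neuron function iff the 3SSP instance is solvable and $g$ is a tautology. As these two conditions are NP-complete and co-NP-complete respectively, RPN is DP-hard. □

**Corollary 6.** *RPN is not $\Sigma_2^p$-hard under polynomial-time many-one reductions unless the polynomial hierarchy collapses to $\Theta_2^p$.*

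## 5 Conclusion

The two representation problems of [18] had the same known bounds, but their complexities differ unless the polynomial hierarchy collapses. For disjunctions of threshold gates with weights in binary, the $\Sigma_2^p$ upper bound is tight, and two monotone gates suffice to attain it. For DNF, the problem is DP-hard and lies in $\Theta_2^p$. Proper learning with membership and equivalence queries requires $\Theta(2^n/\sqrt n)$ queries, and the lower bound holds even when only the delays are unknown.

We do not know whether RPN is $\Theta_2^p$-complete under many-one reductions. The gates in Theorem 1 have exponentially large weights, and the exact complexity of DLLT-RPN with weights written in unary also remains open.

## References

1. Aizenstein, H., Hegedüs, T., Hellerstein, L., Pitt, L.: Complexity theoretic hardness results for query learning. Computational Complexity **7** (1998) 19–53
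2. Angluin, D.: Queries and concept learning. Machine Learning **2** (1988) 319–342
3. Blum, A., Hellerstein, L., Littlestone, N.: Learning in the presence of finitely or infinitely many irrelevant attributes. Journal of Computer and System Sciences **50** (1995) 32–40
4. Bryant, R.E.: Graph-based algorithms for Boolean function manipulation. IEEE Transactions on Computers **35** (1986) 677–691
5. Caprara, A., Carvalho, M., Lodi, A., Woeginger, G.J.: A study on the computational complexity of the bilevel knapsack problem. SIAM Journal on Optimization **24** (2014) 823–838
6. Garey, M.R., Johnson, D.S.: Computers and Intractability: A Guide to the Theory of NP-Completeness. W.H. Freeman, San Francisco (1979)
7. Hansel, G.: Sur le nombre des fonctions booléennes monotones de $n$ variables. Comptes Rendus de l'Académie des Sciences Paris **262** (1966) 1088–1090
8. Hegedüs, T.: Generalized teaching dimensions and the query complexity of learning. In: Proceedings of COLT'95. ACM Press, New York (1995) 108–117
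9. Hegedüs, T., Megiddo, N.: On the geometric separability of Boolean functions. Discrete Applied Mathematics **66** (1996) 205–218
10. Hellerstein, L., Pillaipakkamnatt, K., Raghavan, V., Wilkins, D.: How many queries are needed to learn? Journal of the ACM **43** (1996) 840–862
11. Maass, W., Schmitt, M.: On the complexity of learning for spiking neurons with temporal coding. Information and Computation **153** (1999) 26–46
12. Maass, W., Turán, G.: How fast can a threshold gate learn? In: Computational Learning Theory and Natural Learning Systems, Vol. 1. The MIT Press, Cambridge, MA (1994) 381–414
13. Myrisiotis, D.: The complexity of ReLU network synthesis from a parameter multiset. arXiv:2611.04074 (2026)
14. Peled, U.N., Simeone, B.: Polynomial-time algorithms for regular set-covering and threshold synthesis. Discrete Applied Mathematics **12** (1985) 57–69
15. Roberts, F.S.: Indifference graphs. In: Harary, F. (ed.): Proof Techniques in Graph Theory. Academic Press, New York (1969) 139–146
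16. Schmitt, M.: On computing Boolean functions by a spiking neuron. Annals of Mathematics and Artificial Intelligence **24** (1998) 181–191
17. Schrijver, A.: Theory of Linear and Integer Programming. Wiley, Chichester (1986)
18. Šíma, J.: On the complexity of training a single perceptron with programmable synaptic delays. In: Proceedings of ALT 2003, LNAI 2842. Springer-Verlag, Berlin (2003) 221–233
19. Šíma, J., Sgall, J.: On the nonlearnability of a single spiking neuron. Neural Computation **17** (2005) 2635–2647
20. Stockmeyer, L.J.: The polynomial-time hierarchy. Theoretical Computer Science **3** (1976) 1–22
21. Umans, C.: The minimum equivalent DNF problem and shortest implicants. Journal of Computer and System Sciences **63** (2001) 597–611
22. Wagner, K.W.: Bounded query classes. SIAM Journal on Computing **19** (1990) 833–846
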